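\documentclass[11pt,a4paper]{article}
\usepackage{parskip,amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\EPS}{\varepsilon}
\newcommand{\DBC}[1]{\ensuremath{\textsc{DBC}_{#1}}\xspace}
\newcommand{\OPT}{\ensuremath{\textsc{Opt}}\xspace}
\newcommand{\ALG}{\ensuremath{\textsc{Alg}}\xspace}
\newcommand{\DNF}{\ensuremath{\textsc{dnf}}\xspace}
\newcommand{\PILE}{\ensuremath{\textsc{Pile}_K}\xspace}
\newcommand{\CR}{\textsc{cr}}
\newcommand{\RCR}{\overline{\textsc{cr}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\title{Online Bin Covering with Known Item Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online discrete bin covering, items with sizes from a known set $S\subseteq(0,1]$ arrive one at a time, and the goal is to fill as many bins as possible to level $1$.
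We ask what knowing $S$ is worth when no prediction of the input is available.
We prove that the best competitive ratio that can be guaranteed for $k$ sizes is exactly $\frac{k}{2k-1}$, for every $k$, with or without randomization.
We then attach an explicit number $\Lambda(S)$ to each set $S$, finite or not, and show that the optimal ratio for $S$ is $\frac12+\frac{1}{4\Lambda(S)+O(1)}$.
For the multiples of $\frac1k$, this gives $\frac12+\frac{1}{4\ln k-4\ln\ln k+O(1)}$, whereas the classical algorithms reach only $\frac12+O(\frac1k)$.
Finally, we show that an untrusted list of the large sizes yields a ratio above $\frac12$ when it is correct, while the optimal ratio $\frac12$ is retained when it is wrong.
\end{abstract}

\section{Introduction}

\emph{Bin Covering} asks for a partition of a collection of items, each of size at most $1$, into as many bins of total size at least $1$ as possible.
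In the online version, each item must be assigned to a bin for good before the next one is shown.
For unrestricted sizes, the problem was settled in the 1980s.
The algorithm \emph{Dual-Next-Fit} (\DNF), which fills one bin at a time, is $\frac12$-competitive~\cite{AJKL84}, and no online algorithm does better~\cite{CT88}.

Berg and Kamali~\cite{BK24} consider the problem \DBC{S}, in which all sizes come from a finite set $S$ that the algorithm knows.
Their main algorithms receive two pieces of information: the set $S$, and a prediction of how often each size occurs.
With both, and with correct predictions, they come arbitrarily close to the optimum.

In this paper, we ask what the first piece of information is worth by itself.
Does a menu of two, three or ten sizes always give a fixed advantage over $\frac12$, however the sizes are chosen?
How large is the advantage, and which feature of $S$ determines it?
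We study these questions using competitive analysis.

\subsection{Previous Work}

The impossibility result of Csirik and Totik~\cite{CT88} presents many items of a very small size $\EPS$, followed by items of size $1-i\EPS$ for an unknown $i$.
Each of these instances has just two sizes, so knowing only the \emph{number} of sizes does not help.
Epstein~\cite{E01} extended the bound to randomized algorithms, and her results give the optimal ratio $\frac{p}{p+1}$ for sizes at most $\frac1p$, where $p$ is an integer.

The closest result to ours is Theorem~1 of~\cite{BK24}.
It concerns the set $F_k=\{\frac1k,\frac2k,\ldots,1\}$, and bounds the ratio of every online algorithm by $\frac12+\frac{1}{H_{k-1}}$ for $k\geqslant5$, where $H_{k-1}$ is the harmonic number.
No matching algorithm is given.
Both \DNF and Dual Harmonic have ratio at most $\frac12+\frac1k$ already on the two sizes $\frac1k$ and $1-\frac1k$.
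We know of no earlier algorithm with a ratio better than $\frac12+O(\frac1k)$ on $F_k$, or with a ratio bounded away from $\frac12$ on all sets of two sizes.

Christ, Favrholdt and Larsen~\cite{CFL14} compare \DNF and Dual Harmonic when the sizes lie in a short interval.
Csirik, Johnson and Kenyon~\cite{CJK01} study random inputs from $F_k$.
With trusted advice about the particular input, ratios $\frac{8}{15}$ and $\frac23$ are obtained in~\cite{BFKL21} and~\cite{BNV23}, respectively.
For Bin \emph{Packing}, Gutin, Jensen and Yeo~\cite{GJY06} answered our question in the case of two sizes, where the worst ratio is $\frac43$.

\subsection{Contribution}

Let $\CR(S)$ and $\RCR(S)$ be the optimal deterministic and randomized competitive ratios when all sizes belong to $S$.
It is convenient to write ratios in the form
\[
R(K)=\frac{K}{2K-1}=\frac12+\frac{1}{4K-2}\qquad(K\geqslant1),
\]
with $R(K)=1$ for $K<1$ and $R(\infty)=\frac12$.

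\begin{itemize}
\item[] \textbf{A given number of sizes:}
We determine the value of a menu of $k$ sizes exactly.

\begin{theorem}\label{thm:k}
Let $k\geqslant1$.
For every $S\subseteq(0,1]$ with $|S|=k$, there is a deterministic $\frac{k}{2k-1}$-competitive algorithm for \DBC{S}.
For every $\eta>0$, there is such a set with $\RCR(S)\leqslant\frac{k}{2k-1}+\eta$.
\end{theorem}

\item[] \textbf{A given set of sizes:}
In Section~\ref{sec:effective}, we define the \emph{effective size} $\Lambda(S)$ of a set by an equation in one variable.
Roughly, it counts the scales at which $S$ approaches $1$.
It determines the reciprocal of the advantage over $\frac12$ up to an absolute additive constant.
For \emph{divisible} sets, such as $\{2^{-i},1-2^{-i}\mid 1\leqslant i\leqslant r\}$ with $r$ large, it gives the exact ratio.

\begin{theorem}\label{thm:S}
For every non-empty $S\subseteq(0,1]$, finite or infinite,
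\[
R\big(\Lambda(S)+1\big)\leqslant\CR(S)\leqslant\RCR(S)\leqslant R\big(\Lambda(S)-\tfrac32\big).
\]
If $S$ is finite and divisible and $\Lambda(S)\geqslant2$, then $\CR(S)=\RCR(S)=R(\Lambda(S))$.
\end{theorem}

\begin{corollary}\label{cor:Fk}
If $S$ is any of $F_k$, $[\frac1k,1]$ and $(0,1-\frac1k]$, then, as $k\to\infty$, both $\CR(S)$ and $\RCR(S)$ are
\[
\frac12+\frac{1}{4\ln k-4\ln\ln k+O(1)}.
\]
\end{corollary}

Thus, the advantage allowed by the bound of~\cite{BK24} has the right order of magnitude, and exceeds the true advantage by a factor tending to $4$.

\item[] \textbf{A predicted set of sizes:}
Given an untrusted list of $m$ sizes for the items larger than $\frac34$, we obtain consistency $\frac{m+2}{2m+3}$ together with the optimal robustness $\frac12$ (Theorem~\ref{thm:pred}).
Nothing is assumed about the smaller items.
\end{itemize}

Our impossibility result is a sharper analysis of the instances of Csirik and Totik, and the main contribution is the algorithm that matches it.
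The algorithm borrows three ideas.
Setting aside a fixed fraction of each size for partners that may never arrive is familiar from Refined Harmonic~\cite{LL85}.
Placeholders are used as in~\cite{AKS22,BK24}.
Our layers are modeled on the nested protection levels of Ball and Queyranne~\cite{BQ09} for online booking, and the sum in Equation~\eqref{eq:area} is, at $K=0$, the one that governs their competitive ratio.

\section{Preliminaries}

\subsection{Online Discrete Bin Covering}

An instance of \DBC{S} is a finite sequence $\sigma$ of items with sizes in $S$.
We use the same name for the problem when $S$ is infinite.
The \emph{level} of a bin is the total size of its items, and the bin is \emph{covered} if its level is at least $1$.
We write $\ALG(\sigma)$ and $\OPT(\sigma)$ for the numbers of bins covered by an algorithm \ALG and by an optimal offline solution.
Further, $[n]=\{1,\ldots,n\}$ and $x^+=\max\{x,0\}$, and $a$ \emph{divides} $b$ if $b/a$ is an integer.

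Let $\EPS=\inf S$.
If $\EPS\geqslant\frac12$, it is optimal to place items of size $1$ alone and all others in pairs, so $\CR(S)=1$.
If $\EPS<\frac12$, we call $S$ \emph{reduced} when it has no size in $(1-\EPS,1)$.

\begin{observation}\label{obs:reduce}
Let $\EPS=\inf S<\frac12$.
Replacing every size in $(1-\EPS,1)$ by $1-\EPS$ does not change which collections of items cover a bin.
\end{observation}

Indeed, both before and after the replacement, a bin with an affected item is covered if and only if it has a second item.

\subsection{Performance Measures}

An algorithm is \emph{$c$-competitive} if there is a constant $b$, which may depend on $S$, such that $\mathbb{E}[\ALG(\sigma)]\geqslant c\cdot\OPT(\sigma)-b$ for all instances $\sigma$.
The instance is chosen independently of the algorithm's random bits.
The numbers $\CR(S)$ and $\RCR(S)$ are the suprema of such $c$ over deterministic and randomized algorithms, respectively.
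For an algorithm that uses a prediction, \emph{consistency} is its ratio on the instances for which the prediction is correct, and \emph{robustness} is its ratio on all instances.

\subsection{The Effective Size of a Set}\label{sec:effective}

For a finite set $G=\{g_1<\cdots<g_m\}$ of positive numbers, put $g_0=0$ and
\begin{equation}\label{eq:area}
A_G(K)=\sum_{j=1}^m(g_j-g_{j-1})\Big(\frac1{g_j}-2K\Big)^+.
\end{equation}
This is the area of the union of the rectangles $[0,g]\times[0,(\frac1g-2K)^+]$, for $g\in G$.
It is continuous in $K$ and in the members of $G$, and it is non-increasing in $K$.
For $K>0$, each of its $m$ terms is less than $1$.

For a finite set $S$ with $\EPS=\min S$, the \emph{gaps} of $S$ are the members of
\[
G(S)=\big\{\max\{1-s,\EPS\}\ \big|\ s\in S,\ \tfrac12\leqslant s<1\big\}.
\]
The \emph{effective size} $\Lambda(S)$ is the unique $K\geqslant1$ that satisfies
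\[
A_{G(S)}(K)=K-1.
\]
We call $S$ \emph{divisible} if each size $a<\frac12$ in $S$ divides $1$ and all gaps larger than $a$.
The replacement in Observation~\ref{obs:reduce} preserves the gaps, the effective size and divisibility, and it does not increase $|S|$.

For infinite $S$, we let $\Lambda(S)$ be the supremum of $\Lambda(S')$ over the non-empty finite subsets $S'\subseteq S$.
If $\inf S\geqslant\frac12$, then $\Lambda(S)=1$ and $\CR(S)=1$, so Theorem~\ref{thm:S} and the first claim of Theorem~\ref{thm:k} hold.
In their proofs, we therefore assume that $\inf S<\frac12$.

\section{Discrete Setting}

Throughout this section, $S$ is finite.
Given $K$, we write $\theta=\frac{1}{2K-1}$ and $c=R(K)$, so that $c=K\theta$ and $2c-1=\theta$.

\subsection{An Impossibility Result for \DBC{S}}

When only small items have arrived, an algorithm must cover bins with them in case the input ends.
It must also keep partially filled bins ready for each possible gap.
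We account for both demands at once.

\begin{proposition}\label{prop:neg}
Let $\EPS=\min S<\frac12$ and $K\geqslant1$, and suppose that \DBC{S} has an $R(K)$-competitive randomized algorithm.
Then $K\geqslant\Lambda(S)-\frac32$.
If $\EPS$ divides $1$ and all gaps, then $K\geqslant\Lambda(S)$.
\end{proposition}

\begin{proof}
By Observation~\ref{obs:reduce}, we may assume that $S$ is reduced.
If it has no gaps, then $\Lambda(S)=1$ and we are done.
Otherwise, let $g_1<\cdots<g_m$ be the gaps, so that $1-g_j\in S$.
Set $N=\lceil1/\EPS\rceil$ and $t_j=\lceil g_j/\EPS\rceil\leqslant N$.

\textbf{The instances:}
Present $n$ items of size $\EPS$, where $n$ is a multiple of $N$ and of all $t_j$.
Let $Q_i$ be the number of bins that receive at least $i$ of them.
If the input ends here, the algorithm covers $Q_N$ bins and \OPT covers $n/N$.

Alternatively, continue with $n/t_j$ items of size $1-g_j$, so that \OPT covers at least $n/t_j$ bins.
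To be covered, a bin with fewer than $t_j$ small items needs two of the new items.
Each of the $Q_{t_j}-Q_N$ bins with between $t_j$ and $N-1$ small items needs one.
Hence, the algorithm covers at most
\[
Q_N+\frac12\Big(\frac{n}{t_j}+Q_{t_j}-Q_N\Big)=\frac12\Big(\frac n{t_j}+Q_{t_j}+Q_N\Big)
\]
bins.
Let $n\to\infty$ along a subsequence on which $\mathbb{E}[Q_i]/n$ converges to some $q_i$ for each $i\in[N]$.
Then $q_1\geqslant\cdots\geqslant q_N$, and
\begin{equation}\label{eq:lp}
\sum_{i=1}^Nq_i\leqslant1,\qquad q_N\geqslant\frac{K\theta}{N},\qquad q_{t_j}+q_N\geqslant\frac{\theta}{t_j}\quad(j\in[m]).
\end{equation}

\textbf{Combining the constraints:}
For $i\in[t_m]$, let $t(i)$ be the least $t_j$ with $t_j\geqslant i$.
Let $I$ be the set of those $i$ for which $\frac1{t(i)}>\frac{2K}N$.
Each $i\in I$ satisfies $i\leqslant t(i)<N/2$, so $N-2|I|\geqslant0$.
By~\eqref{eq:lp},
\[
1\geqslant\sum_{i\in I}\Big(\frac{\theta}{t(i)}-q_N\Big)+(N-|I|)\,q_N
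\geqslant\sum_{i\in I}\frac\theta{t(i)}+(N-2|I|)\,\frac{K\theta}{N}.
\]
Dividing by $\theta$ and subtracting $K$ gives
\begin{equation}\label{eq:discrete}
\sum_{i=1}^{t_m}\Big(\frac1{t(i)}-\frac{2K}{N}\Big)^+\leqslant K-1.
\end{equation}

\textbf{Comparison with the area:}
We have $A_{G(S)}(K)=\int_0^{g_m}(\frac1{g(x)}-2K)^+\,dx$, where $g(x)$ is the least gap that is at least $x$.
Consider the part of the integral with $(i-1)\EPS<x\leqslant i\EPS$.
There, $\lceil g(x)/\EPS\rceil$ is one of the $t_j$ and is at least $i$, so it is at least $t(i)$.

If $\EPS$ divides $1$ and all gaps, then $g(x)\geqslant t(i)\EPS$ and $\EPS=\frac1N$.
This part of the integral is then at most the $i$th term of~\eqref{eq:discrete}.
Thus $A_{G(S)}(K)\leqslant K-1$, which means that $K\geqslant\Lambda(S)$.

In general, $g(x)\geqslant\max\{1,t(i)-1\}\cdot\EPS$ and $\EPS\geqslant\frac1N$.
So this part exceeds the $i$th term of~\eqref{eq:discrete} by at most
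\[
\frac{1}{\max\{1,t(i)-1\}}-\frac1{t(i)}.
\]
This error is at most $\frac12$ for $i=1$, and at most $\frac1{i(i-1)}$ for $i\geqslant2$.
The errors sum to at most $\frac32$.
Hence, $A_{G(S)}(K+\frac32)\leqslant A_{G(S)}(K)\leqslant(K+\frac32)-1$, and so $K+\frac32\geqslant\Lambda(S)$.
\end{proof}

\subsection{A Near-Optimal Algorithm for \DBC{S}}

We now present a family of deterministic algorithms, called \emph{Pile Covering}, with a real parameter $K\geqslant2$.
The member with parameter $K$ is denoted \PILE.
In this subsection, $S$ need not be reduced, and $O(1)$ stands for a quantity bounded in terms of $S$ and $K$ only.

\paragraph{The Strategy of Pile Covering}

A size $s$ is \emph{tiny} if $s<\frac1K$, \emph{huge} if $1-\frac1{2K}<s<1$, and \emph{regular} otherwise.
Let the huge sizes in $S$ be $1-g_1,\ldots,1-g_m$, where $0=g_0<g_1<\cdots<g_m$.
An item of size $1-g_h$ has \emph{index} $h$.
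Put
\[
\phi_j=\frac1{g_j}-2K\quad(j\in[m]),\qquad\phi_{m+1}=0,
\]
so that $\phi_1>\cdots>\phi_m>0$.
Summation by parts gives
\[
A:=A_{\{g_1,\ldots,g_m\}}(K)=\sum_{j=1}^mg_j(\phi_j-\phi_{j+1}).
\]
If $S$ is reduced, then $A=A_{G(S)}(K)$, because the remaining gaps contribute nothing to~\eqref{eq:area}.
We call $K$ \emph{admissible} for $S$ if one of the following holds:
\begin{itemize}
\item[(a)] $A\leqslant K-2$, or
\item[(b)] $A\leqslant K-1$, and each tiny size $a\in S$ divides $1$ and all $g_j>a$.
\end{itemize}

By default, an item goes to an \emph{ordinary} bin.
These bins are filled by a separate copy of \DNF for each size.
There are two exceptions.
A fraction $\theta g_h\phi_h=\theta(1-2Kg_h)$ of the items of index $h$ is \emph{selected} to be combined with tiny items, and some of the tiny items are used to build piles for them.

A \emph{pile} of type $(a,i,j)$, where $a$ is tiny and $1\leqslant i\leqslant j\leqslant m$, consists of $\lceil g_j/a\rceil$ placeholders of size $a$ in a common bin.
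A placeholder marks a position that a real item of that size will fill later.
We call $i$ the \emph{layer} and $j$ the \emph{height} of the pile.
The pile \emph{accepts} an item of index $h$ if $i\leqslant h\leqslant j$.
It is \emph{free} until it is matched with such an item, and it is matched at most once.
Per item of size $a$, piles of type $(a,i,j)$ are created at the rate
\[
r_{ij}(a)=\theta\cdot d_i(a)\cdot(\phi_j-\phi_{j+1}),\qquad\text{where } d_i(a)=\min\{a,g_i\}-\min\{a,g_{i-1}\}.
\]
The complete strategy is given in Algorithm~\ref{alg:pile}.

The two factors in the rate have different purposes.
The factor $\theta(\phi_j-\phi_{j+1})$ produces $\theta\phi_j$ piles of height at least $j$ per unit of volume, which is the supply suggested by~\eqref{eq:lp}.
The factor $d_i(a)$ spreads the volume of an item over the layers, so that items of index $h$ can draw on only $\min\{a,g_h\}$ of it.
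This prevents items with small gaps from using up piles that larger gaps will need.

\begin{algorithm}[t]
\caption{\PILE, on receiving the $n$th item of size $s$}\label{alg:pile}
\begin{algorithmic}[1]
\IF{$s=1-g_h$ and $\lfloor n\theta g_h\phi_h\rfloor>\lfloor(n-1)\theta g_h\phi_h\rfloor$}
  \STATE Mark the item as selected
  \IF{some free pile accepts it}
    \STATE Match it with such a pile of least height, and put it in that pile's bin
  \ELSE
    \STATE Put it in a new bin, where it is \emph{waiting} until it is matched
  \ENDIF
\ELSIF{$s$ is tiny}
  \FORALL{$1\leqslant i\leqslant j\leqslant m$}
    \STATE Create piles of type $(s,i,j)$ until $\lceil n\cdot r_{ij}(s)\rceil$ have been created in total
  \ENDFOR
  \WHILE{some waiting item $x$ is accepted by a free pile}
    \STATE Match $x$ with a free pile of least height among those accepting $x$, and put that pile in the bin of $x$ \label{line:late}
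  \ENDWHILE
  \STATE Put each remaining new pile in a new bin
  \STATE Fill a placeholder of size $s$ with the item; if there is none, put the item in an ordinary bin
\ELSE
  \STATE Put the item in an ordinary bin
\ENDIF
\end{algorithmic}
\end{algorithm}

Between two arrivals, no free pile accepts a waiting item.
Therefore, Line~\ref{line:late} only matches piles that have just been created, and these contain no real items.
In particular, no item is ever moved.

\paragraph{Analysis of \PILE}

Assume that $K$ is admissible, and let $n_s$ be the number of items of size $s$ received.
We first check that the piles leave enough items for the ordinary bins.
For tiny $a$, let $\pi(a)=\sum_{i\leqslant j}r_{ij}(a)\lceil g_j/a\rceil$ be the rate at which placeholders of size $a$ are created.

\begin{lemma}\label{lem:budget}
Each tiny $a\in S$ satisfies $\pi(a)+c\,a\lceil1/a\rceil\leqslant1$, and each regular $s$ satisfies $c\,s\lceil1/s\rceil\leqslant1$.
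\end{lemma}

\begin{proof}
Since $\sum_{i\leqslant j}d_i(a)=\min\{a,g_j\}$ for fixed $j$,
\begin{equation}\label{eq:cost}
\frac{\pi(a)+c\,a\lceil1/a\rceil}{\theta}
=\sum_{j=1}^m\min\{a,g_j\}\Big\lceil\frac{g_j}{a}\Big\rceil(\phi_j-\phi_{j+1})+Ka\Big\lceil\frac1a\Big\rceil.
\end{equation}
We must bound this by $2K-1$.
The product $\min\{a,g_j\}\lceil g_j/a\rceil$ equals $g_j$ if $g_j\leqslant a$ or if $a$ divides $g_j$.
So in case~(b), the right-hand side of~\eqref{eq:cost} is $A+K\leqslant2K-1$.

In case~(a), let $t$ be the least index with $g_t>a$, or $t=m+1$ if there is none.
For $j\geqslant t$, the product is at most $g_j+a$.
Hence, the right-hand side of~\eqref{eq:cost} is at most $A+K+(a\phi_t+Ka)$.
The bracket equals $\frac a{g_t}-Ka$ if $t\leqslant m$, and $Ka$ otherwise.
It is less than $1$ in both cases, and $A+K+1\leqslant2K-1$.

For regular sizes, note that $c\leqslant\frac23$.
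If $s<\frac12$ or $s=1$, then $s\lceil1/s\rceil\leqslant\frac32$.
Otherwise, $\lceil1/s\rceil=2$ and $s\leqslant1-\frac1{2K}=\frac1{2c}$.
\end{proof}

Let $U$ be the number of items that are still waiting when the input ends.

\begin{lemma}\label{lem:volume}
For every instance $\sigma$, we have $\PILE(\sigma)\geqslant c\sum_{s\in S}s\,n_s-U-O(1)$.
\end{lemma}

\begin{proof}
Fix a tiny size $a$, and let $b_a=\sum_{i\leqslant j}\lceil g_j/a\rceil$.
Any $n'$ consecutive items of size $a$ create at most $\pi(a)n'+b_a$ placeholders.
In particular, at least $(1-\pi(a))n_a-b_a$ items of size $a$ go to ordinary bins.
By Lemma~\ref{lem:budget}, the ordinary bins for each tiny or regular size $s$ therefore include at least $c\,s\,n_s-O(1)$ covered bins.

Next, consider the last moment, outside the processing of an item, at which no placeholder of size $a$ was unfilled.
Every later item of size $a$ filled a placeholder.
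Since $\pi(a)\leqslant1$, at most $b_a$ placeholders of size $a$ are unfilled at the end.
A matched item whose pile is completely filled lies in a covered bin.
So all but $U+O(1)$ of the selected items lie in covered bins, one in each.

The huge items that are not selected cover bins in pairs.
Counting $1$ for each selected item and $\frac12$ for each other huge item, the size $s=1-g_h$ contributes at least
\[
\frac{1+\theta(1-2Kg_h)}{2}\,n_s-O(1)=c\,(1-g_h)\,n_s-O(1).
\]
Adding the contributions of all sizes and subtracting $U+O(1)$ proves the lemma.
\end{proof}

It remains to bound $U$.
Piles and selected items appear in an arbitrary interleaved order, and the matching we build need not be a maximum one.
The next lemma shows that, nevertheless, a layer runs out of piles only after it has been put to sufficient use.
Let $V_i=\theta\sum_{a\text{ tiny}}n_a\,d_i(a)$, and let $M^i_h$ be the number of items of index $h$ matched with piles of layer $i$.

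\begin{lemma}\label{lem:layer}
Let $i\leqslant y\leqslant m$.
If, at the end, layer $i$ has no free pile of height at least $y$, then
\[
\sum_{h=1}^m M^i_h\min\Big\{1,\frac{\phi_y}{\phi_h}\Big\}\geqslant\phi_yV_i-O(1).
\]
\end{lemma}

\begin{proof}
We divide the execution into steps.
Increasing $n_a$ for a tiny size $a$, together with creating the resulting piles, is one step, and each match is one step.
For $i\leqslant l\leqslant m$, let $C_l$ be the number of piles of layer $i$ and height at least $l$ created so far, and let $P_l$ be the number of these that are free.
Put $D=m|S|$.
Since $\sum_{j\geqslant l}r_{ij}(a)=\theta d_i(a)\phi_l$, after every step we have
\begin{equation}\label{eq:created}
\phi_lV_i\leqslant C_l\leqslant\phi_lV_i+D.
\end{equation}
We prove by induction on the steps that, for all $i\leqslant l\leqslant m$,
\begin{equation}\label{eq:invariant}
P_l\geqslant C_l-\sum_{u=1}^m M^i_u\min\Big\{1,\frac{\phi_l}{\phi_u}\Big\}-lD.
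\end{equation}
The lemma then follows from $P_y=0$ and~\eqref{eq:created}.

The invariant holds initially.
Creating piles increases $P_l$ and $C_l$ by the same amount, and matches in other layers change nothing.
Suppose that an item of index $h$ is matched with a pile of layer $i$ and height $z$, so that $i\leqslant h\leqslant z$.

\textbf{Case $l\leqslant h$:}
Since $\phi_l\geqslant\phi_h$, both sides of~\eqref{eq:invariant} decrease by $1$.

\textbf{Case $l>z$:}
The left-hand side is unchanged, and the right-hand side decreases.

\textbf{Case $h<l\leqslant z$:}
The algorithm chose an accepting pile of least height, so layer $i$ has no free pile with height in $[h,z)$.
After the match, we therefore have $P_l=P_h\geqslant\frac{\phi_l}{\phi_h}P_h$.
By the first case, \eqref{eq:invariant} holds for $P_h$ after the match.
Since $\frac{\phi_l}{\phi_h}<1$, this gives
\[
P_l\geqslant\frac{\phi_l}{\phi_h}\,C_h-\sum_{u=1}^mM^i_u\min\Big\{\frac{\phi_l}{\phi_h},\frac{\phi_l}{\phi_u}\Big\}-hD.
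\]
By~\eqref{eq:created}, the first term is at least $\phi_lV_i\geqslant C_l-D$.
Each minimum is at most $\min\{1,\phi_l/\phi_u\}$, and $h+1\leqslant l$.
This proves~\eqref{eq:invariant}.
\end{proof}

We now express the profit of \PILE as a sum of item weights.
The weights depend on the instance, through the smallest gap that the algorithm failed to fill.

\begin{lemma}\label{lem:weights}
For each instance $\sigma$, there is a function $f$, equal to $f(x)=Kx$ or to $f(x)=Kx+\phi_y\min\{x,g_y\}$ for some $y\in[m]$, such that
$\PILE(\sigma)\geqslant\theta\sum_{s\in S}w(s)\,n_s-O(1)$, where
\[
w(s)=\begin{cases}
f(s),&\text{if $s$ is tiny,}\\
Ks,&\text{if $s$ is regular,}\\
K-\min\{1,f(1-s)\},&\text{if $s$ is huge.}
\end{cases}
\]
\end{lemma}

\begin{proof}
If $U=0$, take $f(x)=Kx$.
Then $w(s)=Ks$ for all $s$, and Lemma~\ref{lem:volume} applies.

Otherwise, let $y$ be the least index of a waiting item, and take the corresponding $f$.
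Give each selected item of index $h$ the \emph{value} $\min\{1,\phi_y/\phi_h\}$.
Every waiting item has value $1$.
At most $\theta g_h\phi_h\,n_{1-g_h}$ items of index $h$ are selected, so the total value is at most $\theta\sum_hn_{1-g_h}\,g_h\min\{\phi_h,\phi_y\}$.

No free pile accepts index $y$, so Lemma~\ref{lem:layer} applies to every layer $i\leqslant y$.
Summing over these layers, the matched items have total value at least
\[
\phi_y\sum_{i\leqslant y}V_i-O(1)=\theta\sum_{a\text{ tiny}}n_a\,\phi_y\min\{a,g_y\}-O(1).
\]
Subtracting this from the total value gives
\[
U\leqslant\theta\sum_{h=1}^mn_{1-g_h}\,g_h\min\{\phi_h,\phi_y\}-\theta\sum_{a\text{ tiny}}n_a\,\phi_y\min\{a,g_y\}+O(1).
\]
Insert this bound in Lemma~\ref{lem:volume}.
For tiny and regular $s$, the coefficient of $\theta n_s$ is $w(s)$.
For $s=1-g_h$, it is $K-L_h$, where $L_h=Kg_h+g_h\min\{\phi_h,\phi_y\}$.

It remains to show that $L_h\leqslant\min\{1,f(g_h)\}$.
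First, $L_h\leqslant Kg_h+g_h\phi_h=1-Kg_h\leqslant1$.
Next, if $h\leqslant y$, then $L_h=Kg_h+g_h\phi_y=f(g_h)$.
If $h>y$, then $g_h\phi_h=1-2Kg_h\leqslant g_y\phi_y$, and so $L_h\leqslant f(g_h)$.
\end{proof}

The function $f$ is concave and increasing on $[0,\infty)$, with $f(0)=0$ and $f(x)\geqslant Kx$.
In particular, it is subadditive.

\begin{theorem}\label{thm:pile}
If $K\geqslant2$ is admissible for $S$, then \PILE is $R(K)$-competitive for \DBC{S}.
\end{theorem}

\begin{proof}
The weights in Lemma~\ref{lem:weights} are non-negative, and $R(K)=K\theta$.
So it suffices to show that each bin covered by \OPT has weight at least $K$.

If the bin has no huge item, its weight is at least $K$ times its level.
Suppose that it has a huge item, of size $1-g$.
This item weighs at least $K-1$.
Every regular or huge item weighs at least $1$, so we are done unless all the other items are tiny.
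In that case, their sizes sum to at least $g$, and by subadditivity their weights sum to at least $f(g)$.
The huge item weighs at least $K-f(g)$, which completes the proof.
\end{proof}

\subsection{Tight Bounds for Finite Sets}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
For $k=1$, \DNF is optimal, so let $k\geqslant2$.

\textbf{The algorithm:}
By Observation~\ref{obs:reduce}, we may assume that $S$ is reduced and $|S|\leqslant k$.
Take $K=k$.
The size $\EPS=\min S<\frac12$ is not huge, so $m\leqslant k-1$.
If $m\leqslant k-2$, then $A\leqslant m\leqslant K-2$, and Theorem~\ref{thm:pile} applies.

If $m=k-1$, then $S=\{\EPS,1-g_1,\ldots,1-g_{k-1}\}$, with $\EPS\leqslant g_j<\frac14$.
Let $N=\lceil1/\EPS\rceil$ and $t_j=\lceil g_j/\EPS\rceil$, and note that $t_j\leqslant2g_j/\EPS<N/2$.
Replace the size $\EPS$ by $\frac1N$, and each size $1-g_j$ by $1-\frac{t_j}N$.
Both before and after this replacement, a bin is covered if and only if it contains $N$ small items, or two large items, or a large item of the $j$th size and $t_j$ small items for some $j$.
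So it suffices to solve the problem for the new set.
That set has at most $k-1$ huge sizes, and its only size below $\frac12$ is $\frac1N$, which divides $1$ and every $\frac{t_j}N$.
Condition~(b) holds, and Theorem~\ref{thm:pile} applies again.

\textbf{The hard sets:}
For an integer $M\geqslant3$, let
\[
S_M=\{M^{-k}\}\cup\{1-M^{-j}\mid j\in[k-1]\}.
\]
For fixed $K$, each of the $k-1$ terms of $A_{G(S_M)}(K)$ tends to $1$ as $M\to\infty$.
Thus, for every $K\in[1,k)$, we eventually have $A_{G(S_M)}(K)>K-1$, that is, $\Lambda(S_M)>K$.
The smallest size of $S_M$ divides $1$ and all gaps, so Proposition~\ref{prop:neg} gives $\RCR(S_M)\leqslant R(K)$.
Now choose $K$ close to $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:S} for finite $S$]
Every ratio in $(\frac12,1]$ equals $R(K)$ for some $K\geqslant1$.
So Proposition~\ref{prop:neg} gives the upper bounds on $\RCR(S)$, both in general and for divisible sets.

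For the lower bounds, assume that $S$ is reduced, and write $\Lambda=\Lambda(S)$.
The parameter $K=\Lambda+1$ satisfies~(a), since $A_{G(S)}(K)\leqslant A_{G(S)}(\Lambda)=K-2$.
If $S$ is divisible and $\Lambda\geqslant2$, then $K=\Lambda$ satisfies~(b).
In both cases, we apply Theorem~\ref{thm:pile}.
\end{proof}

\section{Continuous Setting}

In this section, we allow infinitely many sizes.
Even a slight rounding of the sizes can halve the optimum, so we cannot simply compare with the optimum of a rounded instance.
The weights of Lemma~\ref{lem:weights}, however, are stable under rounding.

\subsection{Extending \PILE to Arbitrary Sizes}

\begin{proposition}\label{prop:round}
Let $G$ be a finite set of positive numbers, let $K\geqslant2$ satisfy $A_G(K)\leqslant K-2$, and let $\rho\in(0,1)$.
Call a huge size $s$ \emph{expected} if $\rho g\leqslant1-s\leqslant g$ for some $g\in G$.
There is a deterministic algorithm for arbitrary sizes in $(0,1]$ that is
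\begin{itemize}
\item[(i)] $\rho^2R(K)$-competitive on instances whose huge items are all expected, and
\item[(ii)] $\min\{\rho^2R(K),\frac12\}$-competitive on all instances.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $\delta>0$ smaller than $\frac1K$ and than all members of $G$.
Items smaller than $(1-\rho)\delta$ are called \emph{dust}.
Let $T_0$ be a finite subset of $[(1-\rho)\delta,\,1-\frac1{2K}]$ that contains both endpoints, $\delta$ and $\frac1K$, and in which each member is at least $\rho$ times the next.
Put
\[
T=T_0\cup\{1\}\cup\{1-g\mid g\in G,\ g<\tfrac1{2K}\}.
\]
Then $K$ satisfies~(a) for $T$.

\textbf{The algorithm:}
We simulate \PILE for $T$, and place each real item in the bin chosen for its simulated counterpart.
\begin{itemize}
\item An expected huge item, with $g$ as in the statement, is presented with size $1-g'$, where $g'=\min\{g,\frac1{2K}\}$.
\item Any other huge item is presented with the regular size $1-\frac1{2K}$.
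\item A tiny or regular item that is not dust is rounded down to the nearest member of $T_0\cup\{1\}$. It remains tiny or regular, respectively.
\item Dust is collected in \emph{bundles}. When a bundle is opened, one item of size $\delta$ is presented. All dust then goes to the bin of that item, until the bundle has total size at least $\delta$.
\end{itemize}
Every bin covered in the simulation is really covered, except possibly the bin of the last bundle.

\textbf{The weights:}
Take $f$ and $w$ from Lemma~\ref{lem:weights} for the simulated instance.
Give each dust item $a$ the weight $\rho f(a)$, and each other item the weight of its counterpart.
A bundle has total size at most $(2-\rho)\delta\leqslant\delta/\rho$, and $f$ is linear on $[0,\delta]$.
So a bundle weighs at most $f(\delta)=w(\delta)$.
Hence, the algorithm covers at least $\theta$ times the total weight, minus a constant.

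By concavity, $f(\rho x)\geqslant\rho f(x)$.
Thus, a tiny item $a$ weighs at least $\rho f(a)\geqslant\rho Ka$, and a regular item $s$ weighs at least $\max\{1,\rho Ks\}$.
A huge item that is not expected weighs $K-\frac12$.
An expected one weighs at least $K-\min\{1,f(g')\}$.
This includes the case $g'=\frac1{2K}$, where its weight is $K-Kg'=K-\frac12$.

Now consider a bin covered by \OPT.
If it has a huge item that is not expected, it weighs at least $K-\frac12=\frac1{2\theta}$.
If it has no huge item, it weighs at least $\rho K$.
If it has a huge item together with another item that is not tiny, it weighs at least $K$.
In the remaining case, it has one expected huge item, and tiny items of total size at least $\rho g'$.
The tiny items weigh at least $\rho f(\rho g')\geqslant\rho^2f(g')$.
The weight of the huge item is non-negative and at least $K-f(g')$, so the bin weighs at least $\rho^2K$.
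Both claims follow.
\end{proof}

\subsection{Tight Bounds for Infinite Sets}

\begin{proof}[Proof of Theorem~\ref{thm:S} for infinite $S$]
An algorithm for $S$ is also an algorithm for each finite subset of $S$.
So the upper bound on $\RCR(S)$ follows from the finite case.
If $\Lambda(S)=\infty$, the lower bound is attained by \DNF.
Otherwise, let $K=\Lambda(S)+1$ and $\EPS=\inf S<\frac12$, and put
\[
\Gamma=\big\{\max\{1-s,\EPS\}\ \big|\ s\in S,\ \tfrac12\leqslant s<1\big\}.
\]
After the replacement of Observation~\ref{obs:reduce}, each huge size is $1-\gamma$ for some $\gamma\in\Gamma$.

We claim that $A_H(K)\leqslant K-2$ for every finite $H\subseteq\Gamma$.
Let $S'\subseteq S$ consist of one size for each member of $H$, together with a size $a<\frac12$.
Since $\Lambda(S')\leqslant K-1$, we have $A_{G(S')}(K)\leqslant\Lambda(S')-1\leqslant K-2$.
The claim follows by continuity, on letting $a$ tend to $\EPS$ within $S$.

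It follows that $\Gamma$ is bounded away from $0$.
Otherwise, we could choose arbitrarily many of its members below $\frac1{4K}$, each at least twice the previous one, and each would contribute at least $\frac14$ to~\eqref{eq:area}.

Fix $\tau\in(0,1)$.
Form a finite set $H$ by choosing one member of $\Gamma$ from each interval $(\tau^{i+1},\tau^i]$ that meets $\Gamma$, and let $G=\{h/\tau\mid h\in H\}$.
Each $\gamma\in\Gamma$ satisfies $\tau^2g\leqslant\gamma\leqslant g$ for some $g\in G$.
Moreover, $A_G(K)=A_H(K/\tau)\leqslant K-2$.
Proposition~\ref{prop:round} with $\rho=\tau^2$ gives $\CR(S)\geqslant\tau^4R(K)$.
Now let $\tau\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Fk}]
Let $k\geqslant3$ and $1\leqslant K\leqslant\frac k2$, and put $x=\frac{k}{2K}$.
If $S'$ is a finite subset of one of the three sets, all its gaps are at least $\frac1k$.
Hence,
\[
A_{G(S')}(K)\leqslant\int_0^{1/(2K)}\Big(\min\Big\{k,\frac1u\Big\}-2K\Big)\,du=\ln x.
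\]
Taking $K=\frac k2$ shows that $\Lambda(S')\leqslant\frac k2$.
Taking $K=\Lambda(S')$ then gives $\Lambda(S')+\ln\Lambda(S')\leqslant\ln\frac k2+1$.

Conversely, all three sets contain $F_k\setminus\{1\}$, which has the same gaps as $F_k$, and
\[
A_{G(F_k)}(K)=\sum_{i=1}^{\lfloor x\rfloor}\Big(\frac1i-\frac1x\Big)\geqslant\ln x-1.
\]
Taking $K=\Lambda(F_k)$, and combining this with the previous bound, we find that each of the three sets satisfies
\[
\ln\tfrac k2\leqslant\Lambda(S)+\ln\Lambda(S)\leqslant\ln\tfrac k2+1.
\]
Therefore, $\Lambda(S)=\ln k-\ln\ln k+O(1)$, with an absolute constant, and Theorem~\ref{thm:S} applies.
\end{proof}

\subsection{Item Sizes as Predictions}

Finally, we treat the list of sizes itself as a prediction that may be wrong.

\begin{theorem}\label{thm:pred}
Let $L\subseteq(\frac34,1)$ be a set of $m\geqslant1$ sizes, and call it correct for an instance if it contains all sizes from $(\frac34,1)$ that occur.
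Given $L$, there is a deterministic algorithm for arbitrary sizes that is $\frac{m+2}{2m+3}$-consistent and $\frac12$-robust.
\end{theorem}

\begin{proof}
Let $G=\{1-s\mid s\in L\}$.
Since $A_G(m+2)<m$, continuity gives a $K\in[2,m+2)$ with $A_G(K)\leqslant K-2$.
Choose $\rho<1$ with $\rho^2R(K)\geqslant R(m+2)>\frac12$.
Huge sizes lie in $(\frac34,1)$, so all huge items are expected when $L$ is correct.
Both guarantees follow from Proposition~\ref{prop:round}.
\end{proof}

The sets $S_M$ with $k=m+1$ show that no consistency above $\frac{m+1}{2m+1}$ can be guaranteed for all lists of $m$ sizes, even if robustness is given up.

\section{Concluding Remarks}

Knowing the possible item sizes has a precise value in Online Bin Covering.
For $k$ sizes, it raises the worst-case ratio from $\frac12$ to $\frac k{2k-1}$, and for a particular set, the effective size takes over the role of $k$.
The results also carry over to frequency predictions.
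The hybrid algorithm of Berg and Kamali accepts any purely online algorithm as a component~\cite[Theorems~9 and~10]{BK24}.
With ours, its robustness guarantee at trust level $\lambda$ is $(1-\lambda)\frac{k}{2k-1}$ for every set of $k$ sizes.

We have not determined the exact ratio of every individual set.
For $F_k$, it lies between $R(\Lambda(F_k)+1)$ and $R(\Lambda(F_k))$, an interval of length $O(1/\ln^2k)$.
The additive $1$ comes entirely from Lemma~\ref{lem:budget}, where piles and ordinary bins made of a single size overshoot their targets.
It would be interesting to know whether this loss can be avoided.

\end{document}
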